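\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\bN}{\mathbf N}
\newcommand{\md}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Minkowski tensors from binary voxel images:\\ optimal sub-voxel accuracy for piecewise smooth sets\\ on randomly placed lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

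\begin{document}
\maketitle

\begin{abstract}\noindent
A black-and-white image with voxel size $a$ seems to locate a boundary only up to an error of order $a$. We show that a noise-free image on a randomly rotated and translated cubic lattice is far more informative. Let $K\subset\R^d$ be built by unions and intersections from finitely many domains whose $C^\beta$ boundaries, $\beta\ge2$, meet transversally, with uniform bounds. Such a set need not have positive reach. Any set of the same class with the same image yields all Minkowski tensors of $K$ with mean error $O(a^{d\beta/(\beta+d-1)})$. This rate is minimax optimal for the set itself, for each support measure tested against $C^2$ functions, and for the first intrinsic volume. For these three problems we also determine the optimal exponent in every $L^p$. For $C^\infty$ boundaries, one estimator without unknown parameters attains mean error $O(a^{d-\eps})$ for all $\eps>0$. The exponent $d$ is minimax optimal for every nonzero Minkowski tensor with positive degree of homogeneity. Transversality cannot be omitted: on unions of two smooth domains whose intersection has positive reach, no intrinsic volume of order at most $d-2$ has a consistent estimator.
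\end{abstract}

\noindent{\em Keywords:} tensor valuations, digitized sets, support measures, lattice points, minimax rates

\smallskip\noindent
2020 MSC: 52A22, 53C65, 60D05, 62H35, 68U10, 11P21

\tableofcontents

\section{Introduction}

Porous media, sintered powders and composite materials are usually recorded as arrays of black and white voxels. Their geometry is then summarized by Minkowski tensors, which extend volume, surface area and curvature integrals to descriptors of position and orientation \cite{JK}. The value of such an analysis depends on how accurately the image determines the tensors of the underlying set.

Algorithms that count local voxel configurations generally keep a bias as the voxel size $a$ tends to zero \cite{Svane}. Hug, Kiderlen and Svane \cite{HKS} removed this bias for sets with positive reach by means of Voronoi cells. For sufficiently regular sets, their error bound is $O(a)$ for intrinsic volumes and $O(\sqrt a)$ for the other tensors. Hug, Klatt and Pabst \cite{HKP} turned this approach into a stable least squares algorithm. They also showed that the surface tensors can be approximated for finite unions of sets with positive reach, without a rate. Curvature tensors of such unions are not covered. For example, the rectangular shell in \cite[Section 5.2]{HKP} has parallel area $13+22R+(\pi-4)R^2$ for $R\le1/2$, so the fitted Euler characteristic tends to $1-4/\pi$ instead of $0$. Beyond positive reach, Cohen-Steiner and Commaret \cite{CC} estimate intrinsic volumes with an error that is linear in the Hausdorff distance. For related stability and continuity results, see \cite{CCLT,CC2}.

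These methods treat the image as an arbitrary approximation in the Hausdorff metric. Their guarantees therefore cannot be better than $O(a)$. Two questions remain. How accurately does a voxel image really determine the tensors? And can the curvature tensors of unions be estimated at all?

Here, we answer both questions for piecewise smooth sets. We consider unions and intersections of finitely many domains with transversal $C^\beta$ boundaries, where $\beta\ge2$ is an integer. The set is observed without noise on a randomly rotated and translated cubic lattice. Our estimator selects any set that obeys given smoothness and transversality bounds and reproduces the image. Theorem~\ref{thm:main} shows that the $L^p$ error of all its Minkowski tensors is $O(a^\gamma)$, where
\begin{equation}\label{eq:gamma}
\gamma=\gamma(\beta,p):=\min\Big\{\frac{d\beta}{\beta+d-1},\ 1+\frac{(d-1)(\beta-1)}{p\beta}\Big\},\qquad 1\le p<\infty,
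\end{equation}
with a logarithmic factor if the two terms coincide. As $\beta\to\infty$, the exponent tends to $1+(d-1)/p$. Thus, in three dimensions and for $C^\infty$ boundaries, the mean error is $O(a^{3-\eps})$ and the root mean square error is $O(a^{2-\eps})$. This holds in the presence of edges, corners and flat faces. It requires no knowledge of the bounds (Corollary~\ref{cor:universal}). If the boundaries have nonvanishing Gaussian curvature, the same limiting exponent is reached with a random translation alone (Corollary~\ref{cor:shift}).

The exponent \eqref{eq:gamma} is minimax optimal for the set, for each support measure in the dual $C^2$ norm, and for the first intrinsic volume (Theorem~\ref{thm:lower}). Its limit is optimal for every nonzero tensor with positive degree of homogeneity (Theorem~\ref{thm:lower2}). For most individual tensors at finite $\beta$, we do not determine the exact exponent. We also make no claim about computing time.

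The situation changes completely if boundaries may touch. For unions of two smooth domains whose intersection has positive reach, no algorithm estimates an intrinsic volume of order $k\le d-2$ consistently (Theorem~\ref{thm:impossible}). The restriction to surface tensors in the result of \cite{HKP} on general unions is therefore not a shortcoming of their method.

The closest earlier results on sub-voxel accuracy that we know are due to Hall and Raimondo \cite{HR97,HR98}. They studied lines and local linear fits to smooth curves on planar grids. For curves, they came within a logarithmic factor of the average error $a^{4/3}$, which corresponds to $d=\beta=2$ and $p=1$. For $n$ independent random points, the optimal rate of set estimation is $n^{-\beta/(\beta+d-1)}$ \cite{KT,MT}. Our case $p=1$ shows that a lattice with $n=a^{-d}$ points per unit volume does equally well, although its only randomness is one rigid motion. For $p=2$, the limiting exponent $(d+1)/2$ is the one known for volume estimation by point counting \cite{Kendall,BHI}.

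Section~\ref{sec:prelim} introduces the class of sets and the required integral geometry. In Section~\ref{sec:shells}, we bound the probability that the lattice misses a shell much thinner than a voxel. Section~\ref{sec:est} turns this bound into convergence rates. The lower bounds and the impossibility result follow in Section~\ref{sec:limits}.

\section{Minkowski tensors of piecewise smooth sets}\label{sec:prelim}

Let $d\ge2$. We write $B(x,\rho)$ for a closed ball, $V_k$ for the $k$th intrinsic volume, $\cH^j$ for Hausdorff measure, and $\omega_j$ for the surface area of the unit ball in $\R^j$. Let $\mathcal U^d$ be the class of finite unions of compact sets with positive reach whose nonempty intersections also have positive reach. A set $K\in\mathcal U^d$ has support measures $\Lambda_k(K,\cdot)$ on $\R^d\times\Sph$, for $0\le k\le d-1$. Its Minkowski tensors are
\[
\Phi_k^{r,s}(K)=\frac1{r!s!}\frac{\omega_{d-k}}{\omega_{d-k+s}}\int x^ru^s\,\Lambda_k(K,\md(x,u)),\qquad
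\Phi_d^{r,0}(K)=\frac1{r!}\int_Kx^r\,\md x,
\]
where products are symmetric tensor products. The tensor $\Phi_k^{r,s}$ is homogeneous of degree $k+r$, and $\Phi_k^{0,0}=V_k$. We compare signed measures by
\[
d_2(\mu,\nu):=\sup\Big\{\Big|\int\varphi\,\md(\mu-\nu)\Big|:\varphi\in C^\infty(\R^{2d}),\ \|\varphi\|_{C^2}\le1\Big\}.
\]
For sets in a fixed ball, the difference of any given Minkowski tensor is at most a constant times
\[
\Delta(K,K'):=V_d(K\triangle K')+\sum_{k=0}^{d-1}d_2\big(\Lambda_k(K,\cdot),\Lambda_k(K',\cdot)\big).
\]

We use the following standard properties of the normal cycle $\bN_K$ of $K\in\mathcal U^d$; see \cite{RZ}.
\begin{itemize}
\item[(N1)] $\bN_K$ is a compactly supported rectifiable $(d-1)$-current in $\R^d\times\Sph$ without boundary. The form $\alpha=\langle u,\md x\rangle$ vanishes on its tangent spaces. There are smooth forms $\psi_k$, independent of $K$, such that $\int\varphi\,\md\Lambda_k(K,\cdot)=\bN_K(\varphi\psi_k)$.
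\item[(N2)] If $K$ has positive reach, $\bN_K$ is integration over its oriented unit normal bundle. The map $K\mapsto\bN_K$ is additive. The part of $\bN_K$ over an open set $O$ depends only on $K\cap O$.
\item[(N3)] An orientation preserving $C^2$ diffeomorphism $\Psi$ carries $\bN_K$ to $\bN_{\Psi(K)}$ by its lift
\[
\widetilde\Psi(x,u):=\Big(\Psi(x),\frac{D\Psi(x)^{-\top}u}{\|D\Psi(x)^{-\top}u\|}\Big).
\]
\end{itemize}

For integers $\beta\ge2$ and $M\ge1$, let $\cS(\beta,M)$ be the class of nonempty sets
\begin{equation}\label{eq:rep}
K=\bigcup_i\bigcap_{l\in I_i}D_l\subseteq B(o,M),\qquad I_i\subseteq\{1,\dots,m\},\quad m\le M,
\end{equation}
with the following properties. Each $D_l$ is a closed domain, possibly unbounded, with boundary $\Sigma_l$. Its signed distance function $f_l$ is negative in the interior. We require:
\begin{itemize}
\item[(S)] On $\{|f_l|<1/M\}$, the function $f_l$ is of class $C^\beta$, and its derivatives of orders $1,\dots,\beta$ are bounded by $M$.
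\item[(T)] If $x\in\R^d$ and $|f_l(x)|<1/M$ for all $l$ in an index set $A$, then $\|\sum_{l\in A}t_l\nabla f_l(x)\|\ge\|t\|/M$ for all $t\in\R^A$.
\end{itemize}
The classes increase with $M$ and decrease with $\beta$. We put $\cS_\infty:=\bigcap_\beta\bigcup_M\cS(\beta,M)$.

\begin{example}
A compact domain with $C^\beta$ boundary satisfies (S) for some $M$ \cite{Foote}. So does the subgraph of a $C^\beta$ function, with $M$ depending only on its $C^\beta$ norm. By Sard's theorem, almost all translates of finitely many compact $C^\infty$ domains satisfy (T) for some $M$. Hence their unions belong to $\cS_\infty$. So do boxes, rectangular shells, and polytopes whose facet hyperplanes are in general position. Polytopes that are not simple are not covered.
\end{example}

Unless stated otherwise, positive constants $c,C$ depend only on $d$, $\beta$ and $M$, and on $p$ where it occurs. The same applies to the meaning of ``small''.

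By (S), (T) and the inverse function theorem, every $x\in\R^d$ has a \emph{chart} $F$. This is a $C^\beta$ diffeomorphism of $B(x,c)$ whose components are the functions $f_l$ with $|f_l(x)|<1/(2M)$, completed by linear functions. The derivatives of $F$ and $F^{-1}$ up to order $\beta$ are bounded by $C$. The remaining functions satisfy $|f_l|\ge1/(4M)$ on $B(x,c)$.

Transversal intersections of $C^2$ domains locally have positive reach \cite[Theorem 4.10]{Federer}, so $\cS(\beta,M)\subset\mathcal U^d$. In a chart, $K$ is a union of orthants. Hence (N2) and (N3) show that the mass of $\bN_K$ is at most $C$. Let $\mu_K$ be the sum of $\cH^{d-1}$ restricted to $\partial K$ and the projection of the mass measure $\|\bN_K\|$ to $\R^d$. Then
\begin{equation}\label{eq:mass}
\mu_K(\R^d)\le C.
\end{equation}

Parts of a hypersurface $\Sigma_l$ may be hidden inside or outside $K$. To single out the visible parts, let $B$ be a ball or a point. If $\Sigma_l$ misses $B$, the sign of $f_l$ is constant on $B$. After these signs have been inserted, \eqref{eq:rep} expresses membership in $K$ by a monotone Boolean function $\theta_B$ of the remaining conditions $f_l\le0$. We call $l$ \emph{essential in} $B$ if $\theta_B$ depends on the $l$th condition. Let $J(x)$ be the set of indices that are essential in $\{x\}$. If $x\in B$, these indices are also essential in $B$. Near $x$, the set $K$ is built from the $D_l$ with $l\in J(x)$ alone. Therefore (N2) gives
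\begin{equation}\label{eq:span}
(x,u)\in\operatorname{spt}\bN_K\quad\Longrightarrow\quad u\in\operatorname{span}\{\nabla f_l(x):l\in J(x)\}.
\end{equation}

The next lemma says that a visible face is never thin.

\begin{lemma}\label{lem:face}
There is $c_1\in(0,1)$ with the following property. If $K\in\cS(\beta,M)$, $l\in J(x)$ and $w$ is small, then there is a ball $B(x_w,c_1w)\subseteq B(x,w)$ with $x_w\in\Sigma_l$ in which $l$ is essential and $|f_j|\ge c_1w$ for all $j\ne l$. In particular, $K$ and $D_l$ coincide in this ball.
\end{lemma}

\begin{proof}
Choose signs $\sigma_j$ for $j\ne l$ as follows. If $f_j(x)\ne0$, take its sign. For the other indices, take signs for which $\theta_{\{x\}}$ depends on the $l$th condition. In a chart at $x$, change each coordinate $f_j$ with $j\ne l$ by $\sigma_jcw$, and leave the other coordinates unchanged. For small $c$, this gives a point $x_w\in\Sigma_l\cap B(x,w/2)$ with $\sigma_jf_j(x_w)\ge cw$ for all $j\ne l$. The $f_j$ are $1$-Lipschitz, so $c_1=c/2$ works. The last assertion follows from monotonicity.
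\end{proof}

\section{Lattice points in thin shells: a probabilistic foundation}\label{sec:shells}

The image is taken on the random lattice
\begin{equation}\label{eq:lattice}
\LL:=a\,\vartheta(\Z^d+U),
\end{equation}
where $\vartheta\in SO(d)$ and $U\in[0,1)^d$ are independent and uniformly distributed. An \emph{estimator} is a measurable function of $a,\vartheta,U$ and $K\cap\LL$. For a Borel set $A$ and every fixed $\vartheta$, the mean number of lattice points in $A$ is $a^{-d}V_d(A)$. Hence
\begin{equation}\label{eq:first}
\BP(\LL\cap A\ne\emptyset\mid\vartheta)\le a^{-d}V_d(A).
\end{equation}
We need a converse for shells along a hypersurface. It is their volume that matters, not their thickness.

\begin{theorem}\label{thm:hit}
Let $f$ be a signed distance function satisfying {\rm(S)}, and let $f(x)=0$. If $\rho$ is small and $0<a,\delta\le\rho$, then
\[
\BP\big(\LL\cap B(x,\rho)\cap\{0<f\le\delta\}=\emptyset\big)\le C\,\frac{a^d}{\rho^{d-1}\delta}.
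\]
The same holds with $-f$ in place of $f$.
\end{theorem}

The proof uses Kendall's variance formula \cite{Kendall} and an estimate of spherical averages in the spirit of \cite{BHI}. For thin annuli around convex bodies, variances of the order of the volume appear in \cite{CLM,CGG}. Here we need a local bound without any assumption on the curvature.

\begin{proof}
Use coordinates $(y,z)\in\R^{d-1}\times\R$ with $x=o$ and $\nabla f(o)=e_d$. Over $\|y\|\le\rho$, the hypersurface is locally the graph of a function $h$ with $\|\nabla h\|\le C\rho$ and $\|D^2h\|\le C$. Fix smooth nonnegative functions $\zeta$ and $\psi$ with integral one, supported in $\{\|y\|<1/4\}$ and $(0,1/4)$, respectively. Put
\[
b(y):=\zeta(y/\rho),\qquad\phi(y,z):=b(y)\,\psi\big((z-h(y))/\delta\big),\qquad S:=a^d\sum_{v\in\LL}\phi(v).
\]
Then $S=0$ on the event in question, and $\E[S\mid\vartheta]=\rho^{d-1}\delta$. Parseval's identity in $U$ gives
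\begin{equation}\label{eq:var}
\operatorname{Var}(S\mid\vartheta)=\sum_{q\in\Z^d\setminus\{o\}}|\hat\phi(\vartheta q/a)|^2,
\end{equation}
where
\begin{equation}\label{eq:ft}
\hat\phi(\xi)=\delta\,\hat\psi(\delta\xi_d)\int b(y)\,e^{-2\pi\mathrm i\langle\xi,(y,h(y))\rangle}\,\md y.
\end{equation}
We have to bound the average of $|\hat\phi(Ru)|^2$ over $u=(u',u_d)\in\Sph$ for $R\ge1/a\ge1/\rho$. Let $\chi:\Sph\to[0,1]$ be smooth, equal to one for $\|u'\|\le1/4$ and to zero for $\|u'\|\ge1/2$.

\emph{Directions near the normal.} A chord $v$ of the graph is almost horizontal. On the support of $\chi$, the spherical gradient of $u\mapsto\langle u,v\rangle$ therefore has length at least $c\|v\|$. Repeated integration by parts on the sphere yields
\[
\Big|\int_{\Sph}\chi(u)e^{-2\pi\mathrm iR\langle u,v\rangle}\,\md u\Big|\le C(1+R\|v\|)^{-d}.
\]
Moreover, $|\hat\psi(\delta Ru_d)|\le C(1+\delta R)^{-1}$ on this support. Writing the squared modulus of the integral in \eqref{eq:ft} as a double integral, we obtain
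\begin{equation}\label{eq:cap}
\int_{\Sph}\chi(u)|\hat\phi(Ru)|^2\,\md u\le C\delta^2\rho^{d-1}R^{1-d}(1+\delta R)^{-2}.
\end{equation}

\emph{The other directions.} Let $g\in L^2(\R^d)$ be supported in $B(o,\rho)$. On each ray, apply the inequality $|G(R)|^2\le\int_R^{2R}(R^{-1}|G|^2+2|G||G'|)$ to $\hat g$. Since $\|\nabla\hat g\|_2\le2\pi\rho\|g\|_2$ and $R^{-1}\le\rho$, this gives
\begin{equation}\label{eq:trace}
\int_{\Sph}|\hat g(Ru)|^2\,\md u\le C\rho R^{1-d}\|g\|_2^2.
\end{equation}
If $\chi(u)<1$, then $|u_j|\ge c$ for some $j<d$. For $\xi=Ru$, integrate \eqref{eq:ft} by parts in $y_j$ and expand $(\xi_j+\xi_d\partial_jh)^{-1}$ in a geometric series. The result is
\[
\hat\phi(\xi)=\frac1{2\pi\mathrm i\,\xi_j}\sum_{n\ge0}\Big(-\frac{\xi_d}{\xi_j}\Big)^n\hat\phi_n(\xi),\qquad
\phi_n(y,z):=\partial_j\big(b\,(\partial_jh)^n\big)(y)\,\psi\Big(\frac{z-h(y)}\delta\Big).
\]
Here $\|\phi_n\|_2\le C(n+1)(C\rho)^n\rho^{-1}(\rho^{d-1}\delta)^{1/2}$. For small $\rho$, \eqref{eq:trace} and the triangle inequality imply
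\begin{equation}\label{eq:rest}
\int_{\Sph}(1-\chi(u))|\hat\phi(Ru)|^2\,\md u\le C\delta\rho^{d-2}R^{-d-1}.
\end{equation}

Now put $R=\|q\|/a$ in \eqref{eq:cap} and \eqref{eq:rest} and sum over $q\ne o$. This yields
\[
\operatorname{Var}S\le C\delta^2\rho^{d-1}a^{d-1}\int_0^\infty(1+\delta t/a)^{-2}\,\md t+C\delta\rho^{d-2}a^{d+1}\le Ca^d\rho^{d-1}\delta.
\]
Chebyshev's inequality completes the proof.
\end{proof}

\section{Estimators with sub-voxel accuracy}\label{sec:est}

Two horizontal length scales govern the problem:
\[
w_0:=a^{d/(\beta+d-1)},\qquad w_1:=a^{1/\beta}.
\]
A $C^\beta$ bump of width $w$ has height of order $w^\beta$. At width $w_0$, it has the volume of one voxel. At width $w_1$, it has the height of one voxel. Both $a/w_0$ and $w_0/w_1$ tend to zero with $a$.

Sections~\ref{sec:same} and~\ref{sec:compare} are deterministic. There, $a$ is small and $\LL$ is an arbitrary congruent copy of $a\Z^d$. Primes refer to a second set $K'\in\cS(\beta,M)$. Its representation \eqref{eq:rep} need not be related to that of $K$.

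\subsection{Sets with the same image}\label{sec:same}

We begin with a single face.

\begin{lemma}\label{lem:poly}
There is $c_2\in(0,c_1/8]$ such that the following holds for small $w$ and all $\delta>0$. Let $D,D'$ satisfy {\rm(S)}, let $x\in\Sigma=\partial D$, and suppose that $D$ and $D'$ contain the same points of $\LL\cap B(x,c_1w)$. Suppose also that every point of $\Sigma\cap B(x,c_1w/2)$ is within distance $2c_2w$ of a lattice point with $-\delta\le f<0$ and of one with $0<f\le\delta$. Then
\[
|f'|\le C(\delta+w^\beta)\quad\text{on }\Sigma\cap B(x,20w),
\]
where $f$ and $f'$ are the signed distance functions of $D$ and $D'$.
\end{lemma}

\begin{proof}
The boundary of $D'$ meets $B(x,c_1w)$, so $f'$ is $C^\beta$ near $x$. Parametrize $\Sigma$ over its tangent plane at $x$. On the disc of radius $20w$, Taylor's formula gives $f'|_\Sigma=P+O(w^\beta)$ with a polynomial $P$ of degree less than $\beta$. Let $A$ be the maximum of $|P|$ on the disc of radius $c_1w/4$. By scaling and the equivalence of norms,
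\[
|P|+w\|\nabla P\|\le C_1A
\]
on the large disc, where $C_1$ depends only on $d,\beta,c_1$.

Suppose that $P$ attains the value $A$ on the small disc. Near the corresponding point of $\Sigma$, there is a lattice point with $-\delta\le f<0$. It lies in $D'$. Hence $f'\le\delta$ at its nearest point on $\Sigma$, which is within $4c_2w$ of the maximum point. Thus $A\le\delta+Cw^\beta+4c_2C_1A$. If $P$ attains $-A$, a lattice point on the other side gives the same inequality. The assertion follows with $c_2\le1/(8C_1)$.
\end{proof}

Next we match the faces of $K$ and $K'$ near edges and corners.

\begin{lemma}\label{lem:match}
For every $\eta>0$ there is $\eps>0$ with the following property. Let $K,K'\in\cS(\beta,M)$ with $K\cap\LL=K'\cap\LL$. Let $B=B(x,\rho)$ with $a/\eps\le\rho\le\eps$, and assume that every $\Sigma_l$ or $\Sigma'_l$ that meets $B$ also meets $B(x,\eps\rho)$. Then there is a bijection $l\mapsto l'$ between the indices essential in $B$ for $K$ and for $K'$ which carries $\theta_B$ to $\theta'_B$ and satisfies
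\[
|f'_{l'}-f_l|\le\eta\rho,\qquad\|\nabla f'_{l'}-\nabla f_l\|\le\eta\quad\text{on }B.
\]
\end{lemma}

\begin{proof}
Otherwise, take counterexamples with $\eps\to0$ and rescale $B$ to the unit ball. Along a subsequence, the index sets and Boolean functions are constant. Along a further subsequence, the functions $\rho^{-1}f_l(x+\rho\,\cdot)$ with $\Sigma_l\cap B\ne\emptyset$ converge in $C^1$ to linear forms $\langle n_l,\cdot\rangle$. The $n_l$ are unit vectors, and they are linearly independent by (T). The same applies to $K'$.

The Boolean functions now define two cones. The rescaled lattices become dense, so these cones agree outside finitely many hyperplanes. By linear independence, every sign pattern of the forms $\langle n_l,\cdot\rangle$ occurs. Hence $l$ is essential if and only if the indicator function of the cone jumps across a relatively open part of $n_l^\perp$. By monotonicity, $n_l$ is the outer normal there. Consequently, both cones have the same essential normals and the same Boolean function of the associated signs. The assertion therefore holds far along the subsequence, which is a contradiction.
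\end{proof}

We now define the local resolution of the lattice along $\Sigma_l$. Let $\mathcal W$ be the set of numbers $w=2^iw_0\le w_1/2$ with $i\in\mathbb N_0$. For each $w\in\mathcal W$, fix a maximal $c_2w$-separated set $Y_{l,w}\subset\Sigma_l$. Call $w$ \emph{good} at $x\in\Sigma_l$ if, for every $y\in Y_{l,w}\cap B(x,w)$, the ball $B(y,c_2w)$ contains a lattice point with $-w^\beta\le f_l<0$ and one with $0<f_l\le w^\beta$. Let $W_l(x)$ be the smallest good $w$, and put $W_l(x):=w_1$ if there is none. This quantity is jointly measurable in $x$ and $\LL$, and it does not depend on $K'$.

\begin{proposition}\label{prop:rep}
Let $K,K'\in\cS(\beta,M)$ with $K\cap\LL=K'\cap\LL$, and let $K$ be given by \eqref{eq:rep}. Then there are $C^2$ functions $g_l$ on $\R^d$ such that
\begin{itemize}
\item[\rm(i)] $\|D^ig_l\|\le Caw_1^{-i}$ for $i=0,1,2$;
\item[\rm(ii)] $K'=\bigcup_i\bigcap_{l\in I_i}\{f_l+g_l\le0\}$;
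\item[\rm(iii)] if $l\in J(x)$, then $|g_l|\le CW_l(x)^\beta$ on $\Sigma_l\cap B(x,w_0)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: local matching.} Let $\eta=c_1/4$, and fix a small $\eps$ as in Lemma~\ref{lem:match}. Let $x\in\R^d$. The two representations involve at most $2M$ hypersurfaces. Hence, for one of the radii $\rho=w_1\eps^{-i}$ with $0\le i\le2M$, none of their distances from $x$ lies in $(\eps\rho,\rho]$. For small $a$, Lemma~\ref{lem:match} applies to the resulting ball $B_x:=B(x,\rho)$. We claim that, for every $l$ essential in $B_x$,
\begin{equation}\label{eq:crude}
\|D^i(f'_{l'}-f_l)\|\le Caw_1^{-i}\quad\text{on }B_x,\qquad i=0,1,2.
\end{equation}

A chart shows that the $\Sigma_j$ which meet $B_x$ have a common point $x_0\in B(x,C\eps\rho)\subseteq B(x,\rho/2)$. Then $l\in J(x_0)$. Take the ball provided by Lemma~\ref{lem:face} for $x_0$ and $w=\rho/2$. On this ball, every other essential $f_j$ satisfies $|f_j|\ge c_1\rho/2>\eta\rho$, so it has the same sign as $f'_{j'}$. Therefore $K$ coincides there with $D_l$, and $K'$ with $D'_{l'}$.

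Every ball of radius $\sqrt d\,a$ contains a lattice point, so Lemma~\ref{lem:poly} applies with $\delta=3\sqrt d\,a$. Since $\rho^\beta\le Ca$, it gives $|f'_{l'}|\le Ca$ on $\Sigma_l\cap B(x,9\rho)$. The two domains have nearby outer normals. In $B(x,4\rho)$ they are thus subgraphs, over a common hyperplane, of functions that differ by at most $Ca$. Hence their signed distances differ by at most $Ca$ on $B_x$. This is \eqref{eq:crude} for $i=0$. The other two bounds follow by interpolation with (S), because $w_1^\beta=a$.

\emph{Step 2: gluing.} Let $X_l$ be the set of $x$ for which $l$ is essential in $B_x$. Suppose that two balls $B_x$ with $x\in X_l$ meet. At a common point, the two partners of $f_l$ have absolute value at most $Cw_1$, and their gradients differ by at most $Ca/w_1$. By (T), the partners are equal. So $e_l:=f'_{l'}-f_l$ is well defined on the open $w_1$-neighborhood of $X_l$.

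Choose a smooth cutoff $\chi_l$ that is supported in this neighborhood, equals one within distance $w_1/2$ of $X_l$, and satisfies $\|D^i\chi_l\|\le Cw_1^{-i}$ for $i\le2$. Then $g_l:=\chi_le_l$ satisfies (i).

To check (ii) at a point $x$, consider the ball $B_x$. If $\Sigma_l$ misses $B_x$, then $|f_l(x)|>w_1>|g_l(x)|$, so adding $g_l$ does not change the sign. If $l$ is essential in $B_x$, then $(f_l+g_l)(x)=f'_{l'}(x)$. The other indices do not affect $\theta_{B_x}$. Since $\theta_{B_x}$ corresponds to $\theta'_{B_x}$, (ii) follows.

\emph{Step 3: refinement.} Let $l\in J(x)$ and $w=W_l(x)$. If $w=w_1$, then (iii) follows from (i). Otherwise, $w$ is good at $x$. Since $x\in X_l$, we have $f_l+g_l=f'_{l'}$ on $B(x,w_1/2)$. On the ball $B(x_w,c_1w)$ from Lemma~\ref{lem:face}, we have $|f_j|\ge c_1w_0>|g_j|$ for $j\ne l$. By (ii), $K'$ coincides there with $D'_{l'}$. As $w$ is good, Lemma~\ref{lem:poly} applies at $x_w$ with $\delta=w^\beta$. This proves (iii).
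\end{proof}

\subsection{Comparison of the support measures}\label{sec:compare}

Support measures involve second derivatives of the boundary. Nevertheless, their first variation depends only on the normal displacement. This is the mechanism behind the Rumin differential \cite{Rumin}, which was introduced into valuation theory in \cite{BB}; see also \cite{BF}. It lets us use Proposition~\ref{prop:rep}(iii) without a loss of derivatives.

\begin{proposition}\label{prop:compare}
If $K,K'\in\cS(\beta,M)$ and $K\cap\LL=K'\cap\LL$, then
\[
\Delta(K,K')\le CZ,\qquad\text{where}\quad Z=Z(K,\LL):=\int\sum_{l\in J(x)}W_l(x)^\beta\,\mu_K(\md x).
\]
\end{proposition}

\begin{proof}
Fix a smooth partition of unity on $B(o,M)$ with at most $C$ members, each supported well inside the domain of a chart for $K$. It suffices to work in one such chart $F$.

For $t\in[0,1]$, let $F_t$ arise from $F$ by replacing each component $f_l$ by $f_l+tg_l$, and put $\Psi_t:=F_t^{-1}\circ F$. By Proposition~\ref{prop:rep}(i), this is an orientation preserving diffeomorphism on a slightly smaller ball. It satisfies $\|\Psi_t(x)-x\|\le Ca$, and its derivatives in $(t,x)$ up to order two are bounded by $C$. By (ii), $\Psi_1$ maps $K$ locally onto $K'$. Write $\widetilde\Psi_t(x,u)=(x_t,u_t)$, and consider the normal velocity
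\[
v(t,x,u):=\langle\partial_t\Psi_t(x),u_t\rangle.
\]

Let $(x,u)\in\operatorname{spt}\bN_K$. By \eqref{eq:span} and (T), $u=\sum_{l\in J(x)}\lambda_l\nabla f_l(x)$ with $|\lambda_l|\le M$. Differentiation of $(f_l+tg_l)\circ\Psi_t=f_l$ in $x$ and in $t$ gives
\[
D\Psi_t(x)^{-\top}\nabla f_l(x)=\nabla(f_l+tg_l)(x_t),\qquad
\langle\nabla(f_l+tg_l)(x_t),\partial_t\Psi_t(x)\rangle=-g_l(x_t).
\]
Hence $|v|\le C\sum_{l\in J(x)}|g_l(x_t)|$. For $l\in J(x)$, the distance of $x_t$ from $\Sigma_l$ is $t|g_l(x_t)|$. Its nearest point on $\Sigma_l$ lies in $B(x,Ca)\subseteq B(x,w_0)$. By (i) and (iii),
\[
|g_l(x_t)|\le CW_l(x)^\beta+Caw_1^{-1}|g_l(x_t)|.
\]
The last term can be absorbed, and we conclude that
\begin{equation}\label{eq:velocity}
|v(t,x,u)|\le C\sum_{l\in J(x)}W_l(x)^\beta.
\end{equation}

Let $\omega$ be the product of $\varphi\psi_k$ with our member of the partition of unity, where $\|\varphi\|_{C^2}\le1$. The form $\md\alpha$ is symplectic on the $(2d-2)$-dimensional spaces $\ker\alpha$. Multiplication by $\md\alpha$ therefore maps $(d-2)$-forms on these spaces bijectively to $d$-forms. Consequently, there are smooth forms $\tau$ and $\omega'$, supported in the support of $\omega$, with
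\[
\md(\omega+\alpha\wedge\tau)=\alpha\wedge\omega',\qquad\|\omega'\|_\infty\le C\|\omega\|_{C^2}\le C.
\]
Put $H(t,x,u):=(x_t,u_t)$. By (N1)--(N3) and the homotopy formula for currents,
\[
\bN_{K'}(\omega)-\bN_K(\omega)=\big([0,1]\times\bN_K\big)\big(H^*\alpha\wedge H^*\omega'\big).
\]
The form $H^*\alpha$ equals $v\,\md t$ plus a multiple of $\alpha$, and the latter does not contribute by (N1). The derivative of $H$ is bounded. So \eqref{eq:velocity} bounds the right-hand side by $CZ$.

Finally, if $z\in K\triangle K'$, the path $t\mapsto\Psi_t^{-1}(z)$ meets $\partial K$. Thus $K\triangle K'$ is locally covered by the image of $[0,1]\times\partial K$ under $(t,x)\mapsto x_t$. Almost everywhere, the Jacobian of this map is at most $C|v|$, evaluated at the outer normal. The area formula and \eqref{eq:velocity} give $V_d(K\triangle K')\le CZ$.
\end{proof}

\subsection{Convergence rates}

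Fix a sequence in $\cS(\beta,M)$ that is dense with respect to the volume of the symmetric difference. Let $\widehat K_{\beta,M}$ be its first member that has the same image as $K$. If $K\in\cS(\beta,M)$, such a member exists almost surely, by \eqref{eq:first}. We estimate the support measures and tensors of $K$ by those of $\widehat K_{\beta,M}$. The proof below applies equally to any other rule for selecting a member of the class with the observed image.

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$, and let $\LL$ be the random lattice \eqref{eq:lattice}. For small $a$ and all $K\in\cS(\beta,M)$,
\[
\big(\E\,\Delta(K,\widehat K_{\beta,M})^p\big)^{1/p}\le
\begin{cases}Ca^{\gamma(\beta,p)},&p\ne1+(d-1)/\beta,\\
Ca^{\gamma(\beta,p)}\log(1/a)^{1/p},&p=1+(d-1)/\beta.\end{cases}
\]
The same bound holds for the error of every Minkowski tensor, with $C$ depending also on its rank. In particular,
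\[
\E\big|\Phi_k^{r,s}(\widehat K_{\beta,M})-\Phi_k^{r,s}(K)\big|\le Ca^{d\beta/(\beta+d-1)}.
\]
\end{theorem}

\begin{proof}
The set $Y_{l,w}\cap B(x,w)$ has at most $C$ elements. Theorem~\ref{thm:hit}, with $\rho=c_2w$ and $\delta=w^\beta$, therefore yields
\begin{equation}\label{eq:tail}
\BP(W_l(x)>w)\le Ca^dw^{-(\beta+d-1)},\qquad w\in\mathcal W.
\end{equation}
Consecutive possible values of $W_l(x)$ differ by a factor of at most four. Hence
\begin{equation}\label{eq:moment}
\E W_l(x)^{p\beta}\le w_0^{p\beta}+\sum_{w\in\mathcal W}(4w)^{p\beta}\,\BP(W_l(x)>w).
\end{equation}
Inserting \eqref{eq:tail} gives a geometric sum. If $p\beta<\beta+d-1$, it is of the order of its first term, $w_0^{p\beta}$. If $p\beta>\beta+d-1$, it is of the order of its last term,
\[
a^dw_1^{p\beta-\beta-d+1}=a^{p+(d-1)(\beta-1)/\beta}.
\]
In the remaining case, there are $O(\log(1/a))$ equal terms. The measure $\mu_K$ and the sets $J(x)$ are deterministic. Minkowski's integral inequality, \eqref{eq:mass} and Proposition~\ref{prop:compare} complete the proof.
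\end{proof}

\begin{remark}
Since $W_l\le w_1$, Proposition~\ref{prop:compare} gives the bound $Ca$ for every position of the lattice. A box parallel to the lattice shows that this cannot be improved. Curvature alone does not give the exponent $d$ in dimensions $d\ge3$ either. If a ball is centered at a lattice point, its image is constant on intervals of radii with length at least of order $a^2$.
\end{remark}

\subsection{Choice of parameters and of the lattice}

For $C^\infty$ boundaries, neither $\beta$ nor $M$ has to be known.

\begin{corollary}\label{cor:universal}
There is an estimator $\widehat K$, depending on no parameter other than $d$, such that for all $K\in\cS_\infty$, $1\le p<\infty$ and $\eps>0$,
\[
\big(\E\,\Delta(K,\widehat K)^p\big)^{1/p}=O\big(a^{1+(d-1)/p-\eps}\big)\qquad\text{as }a\to0.
\]
The same holds for the error of every Minkowski tensor. The implied constants depend on $K$, $p$, $\eps$ and the rank.
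\end{corollary}

\begin{proof}
Choose integers $M(a)\le\log(1/a)$ that tend to infinity so slowly that the following holds for all $\beta\le M(a)$. The value $a$ is small enough for $\cS(\beta,M(a))$, and the constants in \eqref{eq:mass}, Proposition~\ref{prop:compare} and \eqref{eq:tail} are at most $\log(1/a)$. Put $\widehat K:=\widehat K_{\hat\beta,M(a)}$, where $\hat\beta\le M(a)$ is the largest integer for which this set exists. If there is none, take the unit ball.

Fix $K\in\cS_\infty$ and $\beta$. For small $a$, we have $K\in\cS(\beta,M(a))$. Then $\hat\beta\ge\beta$ almost surely, and hence $\widehat K\in\cS(\beta,M(a))$. The proof of Theorem~\ref{thm:main} bounds the errors by $a^{\gamma(\beta,p)}$ times a power of $\log(1/a)$. Since $\beta$ is arbitrary, the assertion follows.
\end{proof}

The random rotation is not needed for unions of balls or ellipsoids, for example.

\begin{corollary}\label{cor:shift}
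Let $K\in\cS(\beta,M)$ be represented by domains whose boundaries are compact, of class $C^\infty$, and have nowhere vanishing Gaussian curvature. Let $\vartheta$ in \eqref{eq:lattice} be fixed and $U$ uniform. Then, for $1\le p<\infty$,
\[
\big(\E\,\Delta(K,\widehat K_{\beta,M})^p\big)^{1/p}=O\big(a^{1+(d-1)/p-C_d/\beta}\big),
\]
where $C_d$ depends only on $d$.
\end{corollary}

\begin{proof}
Constants may now depend on $K$. On a hypersurface with nonvanishing Gaussian curvature, the Fourier transform of a smooth density $b$ is bounded by $C\|b\|_{C^j}\|\xi\|^{-(d-1)/2}$, where $j$ depends only on $d$ \cite[Chapter VIII]{Stein}. Apply this to the function $\phi$ in the proof of Theorem~\ref{thm:hit} and to its first derivatives. We obtain
\[
|\hat\phi(\xi)|\le C\rho^{-j-1}\delta\,\|\xi\|^{-(d-1)/2}(1+\delta\|\xi\|)^{-1}.
\]
Then \eqref{eq:var} is at most $C\rho^{-2j-2}a^d\delta$. So \eqref{eq:tail} holds with the right-hand side $Ca^dw^{-\beta-2j-2d}$. Since $a^{d/\beta}\le w\le a^{1/\beta}$ on $\mathcal W$, the sum in \eqref{eq:moment} is at most
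\[
Ca^{p+d-1-2d(j+d)/\beta}\log(1/a).
\]
Also $w_0^\beta\le a^{d-d^2/\beta}$. We conclude as in Theorem~\ref{thm:main}.
\end{proof}

\section{Limits of the accuracy}\label{sec:limits}

We first show that the exponents above cannot be improved. Then we turn to unions that violate (T).

\subsection{Transversal boundaries}

The \emph{minimax risk} is the infimum, over all estimators, of the supremum over $K\in\cS(\beta,M)$ of the $L^p$ norm of the error. The lattice is given by \eqref{eq:lattice}. The next proof uses the hypercube method familiar from set estimation \cite{KT,MT}. The second term of \eqref{eq:gamma} comes from the rare event that a face is almost parallel to a lattice hyperplane.

\begin{theorem}\label{thm:lower}
Let $1\le p<\infty$, and let $M$ be sufficiently large in terms of $d$ and $\beta$. For small $a$, the minimax risk is at least $ca^{\gamma(\beta,p)}$ for the estimation of
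\begin{itemize}
\item[\rm(a)] the first intrinsic volume $V_1(K)$;
\item[\rm(b)] each support measure $\Lambda_k(K,\cdot)$, $0\le k\le d-1$, in the metric $d_2$;
\item[\rm(c)] the set $K$, with the volume of the symmetric difference as error.
\end{itemize}
Hence all these risks are exactly of order $a^{\gamma(\beta,p)}$ if $p\ne1+(d-1)/\beta$.
\end{theorem}

\begin{proof}
For $H:\R^{d-1}\to[-1/2,1/2]$, put
\[
K(H):=\{(y,z):y\in[0,1]^{d-1},\ -1\le z\le H(y)\}.
\]
This set belongs to $\cS(\beta,M)$ if $M$ is large in terms of $\|H\|_{C^\beta}$. Fix a smooth function $\zeta:\R^{d-1}\to[0,1]$ supported in the unit ball, with $\zeta(o)=1$, and let $w$ be small.

In each case, we construct sets $K_\sigma$, $\sigma\in\{0,1\}^n$, with two properties. First, a change of $\sigma_i$ affects $K_\sigma$ only inside a cylinder
\[
Q_i=\{(y,z):\|y-y_i\|\le w,\ |z|\le Cw^\beta\}.
\]
Second, every estimator yields numbers $\hat t_i$, computed from the data, such that its error at $K_\sigma$ is at least
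\begin{equation}\label{eq:cube}
c\sum_{i=1}^n|\hat t_i-\sigma_it_i|,\qquad\text{with fixed numbers }t_i\ge cw^\beta/n.
\end{equation}

\emph{Case} (a). Let $n=1$ and $y_1=o$. Choose a smooth compactly supported function $q$ with $q(y)=-A\|y\|^2$ on $[0,1]^{d-1}$, where $A\ge\|D^2\zeta\|_\infty$. For a small fixed $\kappa>0$, let
\[
K_\sigma:=K\big(\kappa w^{\beta-2}q+\sigma\kappa w^\beta\zeta(\cdot/w)\big).
\]
Then $K_0\subset K_1$ are convex. If $u_1,\dots,u_{d-1}\le0\le u_d$, the support function of $K_0$ at $u$ is zero, and that of $K_1$ is at least $\kappa w^\beta u_d$. Since $V_1$ is proportional to the spherical integral of the support function, $t_1:=V_1(K_1)-V_1(K_0)\ge cw^\beta$. For convex bodies, $V_1$ is also proportional to $\int\langle x,u\rangle\,\md\Lambda_0$. So this construction covers (b) for $k=0$ as well.

\emph{Case} (b) \emph{with} $k\ge1$. Choose $n\ge cw^{-k}$ points $y_i\in[1/4,3/4]^k\times\{0\}^{d-1-k}$ at mutual distances at least $3w$. Put
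\[
H_\sigma(y):=w^\beta\sum_i\sigma_i\zeta\Big(\frac{y-y_i}w\Big),\qquad K_\sigma:=K(H_\sigma).
\]
Let $\chi\in C_c^\infty(\R)$ equal one on $[-\|\nabla\zeta\|_\infty,\|\nabla\zeta\|_\infty]$, and define
\[
\varphi_i(y,z,u):=-w\,u_1\,\chi(u_1/w)\,(\partial_1\zeta)\big((y-y_i)/w\big).
\]
These functions have disjoint supports and $C^2$ norms at most $C$. Consider a boundary point of $K_\sigma$ with $\|y-y_i\|\le w$ and an outer unit normal $u$ there. On the top face, including its boundary, $u_d\ge0$ and $u_1=-u_d\,\partial_1H_\sigma$. Elsewhere, $u_1=0$. Thus $\varphi_i$ equals $\sigma_iw^\beta u_d(\partial_1\zeta)^2$ at the support elements of the top face and vanishes at the others.

The set $K_\sigma$ is a transversal intersection. Over a $j$-dimensional face with $j\ge k$, the measure $\omega_{d-k}\Lambda_k$ has a density with respect to $\cH^{d-1-j}(\md u)\,\cH^j(\md x)$. This density is the $(j-k)$th elementary symmetric function of the principal curvatures of the face in direction $u$. It is bounded, and it equals one for $j=k$. Hence the $k$-dimensional face contributes at least $c\sigma_iw^{\beta+k}$ to the integral of $\varphi_i$. The faces of higher dimension contribute $O(\sigma_iw^{\beta+k+1})$. Therefore
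\[
\int\varphi_i\,\md\Lambda_k(K_\sigma,\cdot)=\sigma_it_i,\qquad t_i\ge cw^{\beta+k}.
\]
Testing with sums $\sum_i\pm\varphi_i$ proves \eqref{eq:cube}.

\emph{Case} (c). Take the same sets with $k=d-1$. Let $t_i$ be the volume of the $i$th bump, and let $\hat t_i$ be the volume of its intersection with the estimated set.

\emph{Conclusion.} Let $Y$ be the fraction of the cylinders $Q_i$ that contain no lattice point. If $Q_i$ is empty, the data do not depend on $\sigma_i$. For fixed $\LL$, the average of \eqref{eq:cube} over $\sigma$ is therefore at least $cw^\beta Y$. By Jensen's inequality, the minimax risk is at least $cw^\beta(\E Y^p)^{1/p}$.

First take $w=cw_0$ with small $c$. Then \eqref{eq:first} gives $\E Y\ge1/2$, and the risk is at least $cw_0^\beta$.

Next take $w=cw_1$. With probability at least $c(a/w_1)^{d-1}$, the angle between $\vartheta e_d$ and $e_d$ is at most $a/w_1$. In that event, each $Q_i$ has width at most $a/2$ in the direction $\vartheta e_d$, provided the constant in $w$ is small. The lattice lies in hyperplanes orthogonal to $\vartheta e_d$, with spacing $a$ and uniform offset. Hence $\E[Y\mid\vartheta]\ge1/2$, and the risk is at least $ca\,(a/w_1)^{(d-1)/p}$. These two bounds give the two terms of \eqref{eq:gamma}.
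\end{proof}

\begin{theorem}\label{thm:lower2}
Suppose that $k+r\ge1$ and that $\Phi_k^{r,s}$ does not vanish on all convex bodies. Let $M$ be sufficiently large in terms of $d,k,r,s$. For all $\beta\ge2$, $1\le p<\infty$ and small $a$, the minimax risk for $\Phi_k^{r,s}$ is at least $ca^{1+(d-1)/p}$, where the constants may depend on the tensor.
\end{theorem}

\begin{proof}
By continuity, the tensor is nonzero on some polytope $P(t)=\bigcap_l\{\langle\cdot,n_l\rangle\le t_l\}$ whose facet hyperplanes are in general position. For support numbers near $t$, the polytopes belong to $\cS(\beta,M)$. Their normal cones are fixed, and their vertices depend linearly on $t$. Thus $\Phi_k^{r,s}(P(t))$ is locally a homogeneous polynomial of degree $k+r$. By Euler's identity, its derivative with respect to some $t_l$ is nonzero.

Increase this $t_l$ by a small multiple of $a$. The tensor changes by at least $ca$. With probability at least $ca^{d-1}$, the direction $\vartheta e_d$ is so close to $n_l$ that the added slab has width at most $a/2$ in this direction. Then the two polytopes have the same image with conditional probability at least $1/2$. Whenever they do, every estimator has error at least $ca$ for one of them. So the $p$th power of the risk is at least $ca^{p+d-1}$.
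\end{proof}

\begin{remark}
For each tensor in Theorem~\ref{thm:lower2}, the optimal exponent lies between $\gamma(\beta,p)$ and $1+(d-1)/p$. It therefore tends to $1+(d-1)/p$ as $\beta\to\infty$. At finite $\beta$, errors may cancel along faces and edges, so $V_k$ with $k\ge2$ may admit an exponent larger than $\gamma(\beta,p)$. We leave this question open.
\end{remark}

\subsection{Touching boundaries}

Let $\mathcal T\subset\mathcal U^d$ be the class of unions of two compact $C^\infty$ domains whose intersection has positive reach. All Minkowski tensors are defined on $\mathcal T$. We use the classical observation that a consistently estimable quantity must be a pointwise limit of continuous functions; compare \cite{LS}.

\begin{theorem}\label{thm:impossible}
Let $0\le k\le d-2$ and $a_n\to0$. In \eqref{eq:lattice}, let $U$ be uniform and $\vartheta$ either fixed or uniform. There are no estimators $\widehat V_n$, based on the image with voxel size $a_n$, such that $\widehat V_n\to V_k(K)$ in probability for every $K\in\mathcal T$. If each $\widehat V_n$ is bounded on the images contained in any given ball, then $\E\widehat V_n\to V_k(K)$ also fails for some $K\in\mathcal T$.
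\end{theorem}

\begin{proof}
Let $\mathcal G_0$ be the set of smooth functions $g:\R\to[0,1]$ that equal one outside $(-1,1)$ and vanish at $0$ together with all derivatives. It is convex, and it is a Polish space in the $C^\infty$ topology. For each $j\in\mathbb N$, the functions with three zeros at mutual distances at least $1/j$ form a closed subset. Hence the set $\mathcal G$ of functions with at most two zeros is a $G_\delta$ in $\mathcal G_0$, and it is again Polish. Let $\nu(g)\in\{1,2\}$ be the number of zeros of $g\in\mathcal G$.

Both values of $\nu$ are attained on dense sets. For the value one, take convex combinations of $g$ with a member of $\mathcal G_0$ that vanishes only at $0$. For the value two, let $\chi:\R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Since $g$ is flat at $0$, the functions $(1-\chi(\cdot/\eps))g$ tend to $g$ in $C^\infty$ as $\eps\to0$. Take their convex combinations with a member of $\mathcal G_0$ whose zeros are exactly $0$ and $\eps$.

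Let $D\subset\{z\le0\}$ be a convex body with $C^\infty$ boundary that contains $[-1,1]^{d-1}\times\{0\}$. Let $G\ge0$ be a smooth function on $\R^{d-2}$ whose zero set is the unit ball $B^{d-2}$. For $d=2$, this ball is a point and $G=0$. Let $D_g$ be the image of $D$ under the diffeomorphism
\[
(y,z)\mapsto\big(y,\ g(y_1)+G(y_2,\dots,y_{d-1})-z\big).
\]
Then $D\cap D_g$ consists of $\nu(g)$ disjoint copies of $B^{d-2}$. Hence $K_g:=D\cup D_g\in\mathcal T$, and by additivity
\[
V_k(K_g)=V_k(D)+V_k(D_g)-\nu(g)V_k(B^{d-2}).
\]
Here $V_k(D_g)$ is continuous in $g$, and $V_k(B^{d-2})>0$. So $g\mapsto V_k(K_g)$ is nowhere continuous on $\mathcal G$.

Let $F_n(g)$ be the expectation of $\arctan\widehat V_n$ for the set $K_g$. By \eqref{eq:first},
\[
|F_n(g)-F_n(\tilde g)|\le\pi a_n^{-d}\,V_d(K_g\triangle K_{\tilde g}),
\]
so $F_n$ is continuous. Consistency would imply $F_n(g)\to\arctan V_k(K_g)$ for all $g\in\mathcal G$. But a pointwise limit of continuous functions on a Polish space has a point of continuity \cite[Theorem 24.14]{Kechris}. This is a contradiction. All sets $K_g$ lie in one ball, so the same argument without the arctangent proves the second assertion.
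\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BB} A.~Bernig and L.~Br\"ocker. Valuations on manifolds and Rumin cohomology. \emph{J. Differential Geom.} 75 (2007), 433--457.

\bibitem{BF} A.~Bernig and J.H.G.~Fu. Hermitian integral geometry. \emph{Ann. of Math.} 173 (2011), 907--945.

\bibitem{BHI} L.~Brandolini, S.~Hofmann and A.~Iosevich. Sharp rate of average decay of the Fourier transform of a bounded set. \emph{Geom. Funct. Anal.} 13 (2003), 671--680.

\bibitem{CCLT} F.~Chazal, D.~Cohen-Steiner, A.~Lieutier and B.~Thibert. Stability of curvature measures. \emph{Comput. Graph. Forum} 28 (2009). arXiv:0812.1390.

\bibitem{CLM} Z.~Cheng, J.L.~Lebowitz and P.~Major. On the number of lattice points between two enlarged and randomly shifted copies of an oval. \emph{Probab. Theory Related Fields} 100 (1994), 253--268.

\bibitem{CC} D.~Cohen-Steiner and A.~Commaret. Persistent intrinsic volumes. arXiv:2407.14469, 2024.

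\bibitem{CC2} D.~Cohen-Steiner and A.~Commaret. Continuity of the normal cycle with respect to $C^0$ topologies. arXiv:2609.05732, 2026.

\bibitem{CGG} L.~Colzani, B.~Gariboldi and G.~Gigante. Variance of lattice point counting in thin annuli. \emph{J. Geom. Anal.} 31 (2021).

\bibitem{Federer} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.

\bibitem{Foote} R.L.~Foote. Regularity of the distance function. \emph{Proc. Amer. Math. Soc.} 92 (1984), 153--155.

\bibitem{HR97} P.~Hall and M.~Raimondo. Approximating a line thrown at random onto a grid. \emph{Ann. Appl. Probab.} 7 (1997), 648--665.

\bibitem{HR98} P.~Hall and M.~Raimondo. On global performance of approximations to smooth curves using gridded data. \emph{Ann. Statist.} 26 (1998), 2206--2217.

\bibitem{HKS} D.~Hug, M.~Kiderlen and A.M.~Svane. Voronoi-based estimation of Minkowski tensors from finite point samples. \emph{Discrete Comput. Geom.} 57 (2017), 545--570.

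\bibitem{HKP} D.~Hug, M.A.~Klatt and D.~Pabst. Minkowski tensors for point clouds and voxelized data: robust, asymptotically unbiased estimators. arXiv:2502.00092, 2025.

\bibitem{JK} E.B.V.~Jensen and M.~Kiderlen, editors. \emph{Tensor Valuations and Their Applications in Stochastic Geometry and Imaging}. Lecture Notes in Mathematics 2177, Springer, 2017.

\bibitem{Kechris} A.S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Kendall} D.G.~Kendall. On the number of lattice points inside a random oval. \emph{Quart. J. Math.} 19 (1948), 1--26.

\bibitem{KT} A.P.~Korostelev and A.B.~Tsybakov. \emph{Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82, Springer, 1993.

\bibitem{LS} L.~Le Cam and L.~Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{Ann. Math. Statist.} 31 (1960), 140--150.

\bibitem{MT} E.~Mammen and A.B.~Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. \emph{Ann. Statist.} 23 (1995), 502--524.

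\bibitem{RZ} J.~Rataj and M.~Z\"ahle. \emph{Curvature Measures of Singular Sets}. Springer, 2019.

\bibitem{Rumin} M.~Rumin. Formes diff\'erentielles sur les vari\'et\'es de contact. \emph{J. Differential Geom.} 39 (1994), 281--330.

\bibitem{Stein} E.M.~Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem{Svane} A.M.~Svane. On multigrid convergence of local algorithms for intrinsic volumes. \emph{J. Math. Imaging Vision} 49 (2014). arXiv:1310.1783.

\end{thebibliography}
\end{document}
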